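\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\lu}{\lambda_\uparrow}
\newcommand{\ld}{\lambda_\downarrow}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1:}\par\smallskip}

\title{Exact and dimension-free posterior sampling\\ with deterministic flow maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
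A flow map, such as an improved MeanFlow model, samples a learned prior in one network call. We study how many calls it needs to sample a posterior. We construct a Markov kernel that alternates noising with the deterministic flow and leaves the posterior exactly invariant for every prior, including singular and discrete ones. It uses no prior density, network Jacobian or Metropolis ratio. An implemented step costs fewer than four network calls on average. If the gradient and Hessian of the log-likelihood are bounded at scale $L$, in a trace sense, the chain converges at the rate of the ideal proximal sampler with noise of size $1/L$, up to logarithms. A posterior with Poincar\'e constant $C_P$ is therefore sampled from an $M$-warm start to total variation $\epsilon$ with $O((1+C_PL^2)\log^2(M(2+C_PL^2)/\epsilon))$ calls, in any dimension. The guarantee is stable under mean network errors, with no Lipschitz condition on the networks. For linear rewards of strength $\Lambda$ and arbitrary priors of bounded support, a variant needs $\widetilde O(1+\Lambda)$ calls and no mixing hypothesis. For the same task, every method that accesses the prior through bounded, finite-precision queries to the source-to-data map needs $e^{\Omega(\Lambda)}$ calls.
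\end{abstract}

\section{Introduction}

Generative models are often reused as priors. Given a prior $\pi_0$ on $\R^d$, known through a trained model, and an explicit likelihood or exponentiated reward $\ell_y=e^{-\Phi}$, the task is to sample
\[
\pi^y(dx)=Z_y^{-1}\ell_y(x)\,\pi_0(dx),\qquad Z_y=\int\ell_y\,d\pi_0 .
\]
Flow maps \cite{boffi,mf,imf} learn the solution operator of the generative ODE between any two times, so one network call produces a prior sample. One would like this saving to carry over to the posterior.

Source-space methods \cite{sgfm,spt} use the map $S$ that sends $\gamma=\N(0,I)$ to $\pi_0$, and run MCMC on $\ell_y(S(z))\gamma(dz)$. The Gaussian reference permits an exact Metropolis correction and dimension-robust proposals \cite{cotter,hsv}. Luu, Hartmann and Wang \cite{luu} develop this approach for improved MeanFlow (iMF). They bound the posterior error by the training risk and prove geometric convergence of parallel tempering. Their bound on the relaxation time, however, is at least the ratio of the largest to the smallest weight, which is exponential in the reward strength. Their stability constants contain powers of $1/Z_y$.

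A second family of methods adds noise to the current state and removes it again \cite{xuchi,takao}. Its exactness rests on sampling the conditional law of the clean state given the noisy one. A score model does this by simulating a reverse diffusion, at a cost that depends on the dimension or on the regularity of the score \cite{fors}. Even sampling the prior from approximate scores takes $\widetilde\Omega(\sqrt d)$ queries in the worst case \cite{xunprice}. Stochastic flow maps \cite{diamond,meta} train a different model for this purpose. A deterministic flow map removes the noise in one call and preserves the prior. The resulting kernel is not reversible in general, though, so accepting it with a likelihood ratio does not target the posterior.

We show that deterministic flow maps suffice. The correction can be placed entirely in the random times at which the sampler switches between adding and removing noise. These times are determined by the instantaneous velocity, which the auxiliary head of an iMF model already learns.

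\paragraph{Contributions}
We construct a kernel that leaves $\pi^y$ exactly invariant for every prior (Theorem~\ref{thm:exact}). With fewer than four calls per step, its implementation matches the convergence rate of the ideal proximal sampler (Theorem~\ref{thm:mix}). Under a Poincar\'e inequality the cost is polylogarithmic in the accuracy and does not depend on the dimension or on any regularity of the prior or its flow (Corollary~\ref{cor:poincare}). We know of no earlier guarantee of this kind for flow maps or score models. We then allow learned networks (Theorem~\ref{thm:learned}). For well-specified linear inverse problems with uniformly bounded Poincar\'e constants, this gives a polynomial end-to-end bound with no factor $1/Z_y$ (Corollary~\ref{cor:inverse}). Finally, for linear rewards we remove the mixing hypothesis and prove an exponential separation from source-space methods (Theorems~\ref{thm:linear} and~\ref{thm:lower}).

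\subsection*{Other related work}

\paragraph{Renoising and guidance}
Alternating forward noise with the backward ODE is the idea of restart sampling \cite{restart}. The closest posterior sampler is LATINO \cite{latino}, which uses noising followed by a consistency model as an approximate prior step in a split Langevin scheme. Flow map reward guidance \cite{fmrg} alternates flow steps with reward gradients. Neither is exactly invariant for $\pi^y$. Feynman--Kac correctors \cite{fkc} compensate for the mismatch between a guided diffusion and its target marginals by particle weights. We use the same kind of mismatch term, and cancel it within one chain.

\paragraph{Lifted and retrospective samplers}
Our switching rule follows the zig-zag process \cite{zigzag} and its use in tempering \cite{sakai,sutton}. The new feature is that one direction is a diffusion and the other is a deterministic flow. Poisson thinning with clipping is a known route to high accuracy \cite{beskos,fors}.

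\paragraph{Complexity of posterior sampling}
Freund, Ma and Zhang \cite{freund} obtain dimension-free rates under trace conditions on the likelihood, assuming convexity and exact simulation of the prior's Langevin diffusion. With score access, posterior sampling is intractable in general under cryptographic assumptions \cite{gupta}. It takes polynomial time for log-concave priors and linear observations \cite{xgp}, and for arbitrary bounded priors and linear rewards \cite{mrr}. Both of these bounds depend polynomially on the dimension.

\section{Background}

\subsection{Flow maps}

Let $\pi_0$ be any probability measure on $\R^d$, and let $X\sim\pi_0$ and $Z\sim\gamma$ be independent. We index the flow by the noise level $\sigma=t/(1-t)$, so that the interpolant $(1-t)X+tZ$ is a multiple of $X+\sigma Z$. Let $p_\sigma$ denote the law, or density, of $X+\sigma Z$, and put
\[
v(w,\sigma)=\E[Z\mid X+\sigma Z=w]=-\sigma\nabla\log p_\sigma(w).
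\]
Then $\partial_\sigma p_\sigma=\sigma\Delta p_\sigma=-\nabla\cdot(vp_\sigma)$. By conditional Jensen,
\begin{equation}\label{eq:jensen}
p_\sigma(w+\sigma\delta)\ge p_\sigma(w)\exp\{-\delta\cdot v(w,\sigma)-\|\delta\|^2/2\},\qquad \delta\in\R^d .
\end{equation}
Taking $\delta=-v$ shows that $v$ grows at most linearly in $w$, locally uniformly in $\sigma>0$. The ODE $dw/d\sigma=v(w,\sigma)$ therefore has a flow $\varphi_{s,\sigma}$ from level $\sigma$ to level $s>0$, which sends $p_\sigma$ to $p_s$. Since $\int\|v\|\,dp_\sigma\le\sqrt d$, almost every trajectory has finite length near level $0$. The flow thus extends to $s=0$; see also \cite{cep}. Write
\[
\varphi_{s,\sigma}(w)=w-(\sigma-s)\,u(w,s,\sigma).
\]
After an explicit affine change of variables, the two heads of an iMF model give approximations $u_\theta$ and $v_\theta$ of $u$ and $v$. A \emph{network call} is one evaluation of either. The networks are \emph{exact} if $u_\theta=u$ and $v_\theta=v$.

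\subsection{The ideal proximal sampler}

For $X\sim\pi^y$, the proximal sampler \cite{lst,ccsw} at scale $h$ is the Gibbs sampler on the pair $(X,X+hZ)$. Its Dirichlet form is
\[
\mmse_h(f)=\inf_F\E\big(f(X)-F(X+hZ)\big)^2 .
\]
Suppose that $\pi^y$ has Poincar\'e constant $C_P$, that is, $\Var_{\pi^y}f\le C_P\int\|\nabla f\|^2d\pi^y$ for smooth $f$. Then
\begin{equation}\label{eq:prox}
\mmse_h(f)\ge\frac{h^2}{h^2+C_P}\Var_{\pi^y}f .
\end{equation}
This is the forward-step estimate of \cite{ccsw}. For $f_t(w)=\E[f(X)\mid X+\sqrt tZ=w]$ one has $\frac d{dt}\Var f_t=-\E\|\nabla f_t\|^2\le-\Var f_t/(C_P+t)$, and $\mmse_h(f)=\Var f-\Var f_{h^2}$. The proximal sampler can also have a positive gap for discrete measures, which satisfy no Poincar\'e inequality.

\section{Posterior sampling by excursions in the noise level}

\subsection{An exactly invariant kernel}

We make no assumption on the prior.

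\begin{assumption}[Likelihood regularity]\label{ass:phi}
We have $Z_y<\infty$, $\Phi\in C^2(\R^d)$, and for some $L>0$,
\[
\|\nabla\Phi\|\le L,\qquad \|\nabla^2\Phi\|_F\le L^2,\qquad |\Delta\Phi|\le L^2 .
\]
\end{assumption}

\begin{remark}
If $\Phi(x)=\phi(Ax)$ with $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|_{\rm op}\le1$, one can take $L=\|A\|_F$. Thus $L^2$ measures the total precision of the observation, and it is of order $d$ if every coordinate is observed with unit precision. Gaussian likelihoods are handled by truncation in Corollary~\ref{cor:inverse}.
\end{remark}

Fix a top level $h>0$ and a base rate $b\ge0$, and put $g(w,\sigma)=\nabla\Phi(w)\cdot v(w,\sigma)$. An \emph{excursion} from $x$ starts at level $0$ and alternates two phases. Rates are per unit of $\sigma$.
\begin{itemize}
\item During an \emph{ascent}, $\sigma$ increases and the position follows
\begin{equation}\label{eq:ascent}
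dW_\sigma=-\sigma\nabla\Phi(W_\sigma)\,d\sigma+\sqrt{2\sigma}\,dB_\sigma .
\end{equation}
The ascent ends at rate $\lu=(b+g)_+$, or on reaching level $h$.
\item During a \emph{descent}, $\sigma$ decreases and the position follows the prior flow $\varphi$. The descent ends at rate $\ld=\max\{b,-g\}$. If it reaches level $0$, the excursion stops.
\end{itemize}
Let $K(x,\cdot)$ be the law of the final position.

\begin{theorem}[Exact invariance]\label{thm:exact}
Under Assumption~\ref{ass:phi}, the excursion stops almost surely from $\pi_0$-almost every $x$, and $\pi^yK=\pi^y$.
\end{theorem}

The proof is in Appendix~\ref{app:flux}. It rests on two identities for $Q_\sigma=\ell_yp_\sigma/Z_y$:
\begin{equation}\label{eq:key}
\partial_\sigma Q_\sigma+\nabla\cdot(vQ_\sigma)=-gQ_\sigma,
\qquad
\partial_\sigma Q_\sigma-\sigma\nabla\cdot(\nabla Q_\sigma+Q_\sigma\nabla\Phi)=-gQ_\sigma .
\end{equation}
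Neither the flow nor the diffusion transports the family $Q_\sigma$, but they miss it by the same term. They run in opposite directions, so the surplus of one is the deficit of the other. Switching with $\lu-\ld=g$ transfers exactly this mass.

\subsection{Implementation and dimension-free convergence}

Fix an accuracy parameter $k\ge1$ and set
\[
b=L\sqrt k,\qquad h=\frac1{2b}.
\]
Let $[\cdot]_b$ denote clipping to $[-b,b]$, and let $\operatorname{Exp}(r)$ be the exponential law with rate $r$. One step of the implemented kernel $\widehat K$ starts from $(w,\sigma)=(x,0)$ and runs as follows.
\begin{enumerate}
\item Draw $E\sim\operatorname{Exp}(2b)$ and run \eqref{eq:ascent} up to level $\min\{\sigma+E,h\}$, updating $(w,\sigma)$. If $\sigma=h$, go to step 2. Otherwise make an \emph{inspection}: go to step 2 with probability
\[
\frac12+\frac{[\nabla\Phi(w)\cdot v_\theta(w,\sigma)]_b}{2b},
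\]
and repeat step 1 with the remaining probability.
\item Draw $E'\sim\operatorname{Exp}(b)$ and put $s=(\sigma-E')_+$. Replace $(w,\sigma)$ by $(w-(\sigma-s)u_\theta(w,s,\sigma),\,s)$. If $s=0$, return $w$. Otherwise go to step 1.
\end{enumerate}
Each descent reaches level $0$ with probability at least $e^{-1/2}$, and each ascent makes at most one inspection on average. A step therefore uses at most $2\sqrt e<4$ network calls on average, whatever the networks are. The diffusion \eqref{eq:ascent} does not involve the prior, and we treat it as simulated exactly. Appendix~\ref{app:simulate} simulates each piece of it to error $e^{-6k}$ with $O(1)$ expected evaluations of $\Phi$, $\nabla\Phi$ and $\Delta\Phi$.

\begin{assumption}[Gap at the scale of the likelihood]\label{ass:gap}
For some $\gap\in(0,1]$ and all measurable $f:\R^d\to[0,1]$,
\[
\mmse_h(f)\ge\gap\cdot\Var_{\pi^y}f-e^{-k/2}.
\]
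\end{assumption}

The assumption holds when $\gap$ is the spectral gap of the ideal proximal sampler. The additive term allows exponentially small perturbations of $\pi^y$.

\begin{theorem}[Convergence]\label{thm:mix}
Let Assumptions~\ref{ass:phi} and~\ref{ass:gap} hold, and let the networks be exact. For every initial law $\rho\le M\pi^y$ and every $n\ge1$,
\begin{equation}\label{eq:mix}
\TV(\rho\widehat K^n,\pi^y)\le\sqrt M\,e^{-n\,\gap/10}+4\sqrt{Mn}\,e^{-k/4}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:mix}. By \eqref{eq:prox}, a Poincar\'e inequality gives $1/\gap=1+4kC_PL^2$. Taking $n=\lceil3k/\gap\rceil$ bounds \eqref{eq:mix} by $5\sqrt{Mn}\,e^{-k/4}$, and choosing $k$ gives the following.

\begin{corollary}\label{cor:poincare}
Let Assumption~\ref{ass:phi} hold, let $\pi^y$ have Poincar\'e constant $C_P$, and put $\kappa=C_PL^2$. With exact networks and $\rho\le M\pi^y$, total variation error $\epsilon\in(0,1)$ is reached with
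\[
O\Big((1+\kappa)\log^2\frac{M(2+\kappa)}{\epsilon}\Big)
\]
expected network calls. The implied constant is universal.
\end{corollary}

For example, suppose that $\pi_0$ is $\alpha$-strongly log-concave, with any convex constraints, and that $\Phi$ is convex. Then $\kappa\le L^2/\alpha$. For weights bounded above and below, a prior sample is a valid start with $M=\sup\ell_y/\inf\ell_y$. This ratio enters the bound of \cite{luu} at least linearly. Given $C_P$, it enters ours through a squared logarithm.

\subsection{Stability with learned networks}

Let $\sigma$ equal $h$ with probability $1/2$ and be uniform on $[0,h]$ otherwise. Given $\sigma$, draw $W\sim p_\sigma$ and, independently, $s=(\sigma-E')_+$. Define
\[
D=\|(v_\theta-v)(W,\sigma)\|+\|(u_\theta-u)(W,s,\sigma)\|,\qquad
\varepsilon_0=\E D,\qquad
\varepsilon_y=\E\Big[\frac{\ell_y(W)}{Z_y}D\Big].
\]
The quantity $\varepsilon_0$ is at most the sum of the root-mean-square errors of the two heads on noised prior samples. These are velocity and map errors of the kind that \cite{luu} relates to the joint iMF risk. A learned map need not land on the support of $\pi_0$, so we use the distance
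\[
\mathsf W_h(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\E\min\{1,\|X-Y\|/h\}.
\]
Write $\omega(r)=r\log(e+1/r)$, which is increasing and concave.

\begin{theorem}[Stability]\label{thm:learned}
Let Assumptions~\ref{ass:phi} and~\ref{ass:gap} hold, and let $u_\theta,v_\theta$ be any measurable functions. For $\rho\le M\pi^y$,
\[
\mathsf W_h(\rho\widehat K^n,\pi^y)\le\sqrt M\,e^{-n\,\gap/10}+4\sqrt{Mn}\,e^{-k/4}+9Mn\,\omega(\varepsilon_y).
\]
\end{theorem}

The proof is in Appendix~\ref{app:learned}. Every intermediate flow-map call is followed by fresh noise, which is why no Lipschitz constant appears.

If $\ell_y(x)=p(y\mid x)$ and $y$ is drawn from the model, then $\E_y[\ell_y(w)/Z_y]=1$ for every $w$. Hence $\E_y\varepsilon_y=\varepsilon_0$. The factor $M$ can be removed by annealing through noisier copies of the data, an idea we take from \cite{xgp}.

\begin{corollary}[Linear inverse problems]\label{cor:inverse}
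Let $y=AX+\xi$, with $X\sim\pi_0$ and independent $\xi\sim\N(0,I_m)$. Suppose that all measures proportional to $e^{-\|\beta Ax-y'\|^2/2}\pi_0(dx)$, for $\beta\in[0,1]$ and $y'\in\R^m$, have Poincar\'e constant at most $C_P$. Put $\kappa=C_P\|A\|_F^2$. An annealed version of the sampler, started from one independent prior sample, uses at most
\[
N=O\Big((1+\kappa)(m+\kappa)^2\log^6\frac{2+m+\kappa}{\epsilon}\Big)
\]
expected network calls. Its output law $\widehat\pi^y$ satisfies
\[
\E_y\,\mathsf W_h(\widehat\pi^y,\pi^y)\le\epsilon+CN\,\omega(\varepsilon_0),
\]
where $C$ is universal and $h\le1/\|A\|_F$ is the top level of the sampler.
\end{corollary}

The proof is in Appendix~\ref{app:inverse}.

\subsection{Linear rewards and the limits of the source space}

Let $\ell_y(x)=e^{a\cdot x}$ with $a\ne0$, and let $\pi_0$ be supported in the centered ball of radius $R$. In this case the sampler can climb to a level at which all modes merge. Set
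\[
b=\|a\|\sqrt k,\qquad h=R\sqrt k,\qquad g(w,\sigma)=\sigma\|a\|^2-a\cdot v(w,\sigma).
\]
A \emph{pass} from $x$ starts with a descent from level $h$ at the point $x+h^2a+hZ$. Descents follow the prior flow and end at rate $b$. Ascents add pure noise, $dW_\sigma=\sqrt{2\sigma}\,dB_\sigma$. They end at level $h$ or at rate $2(b+[g]_b)$, which is implemented by inspections at rate $4b$. At level $0$ the pass stops with probability $1/2$ and otherwise ascends again.

\begin{theorem}[No mixing hypothesis for linear rewards]\label{thm:linear}
Let $\Lambda=\|a\|R$ and let the networks be exact. For every such prior, in every dimension, repeated passes produce a sample within total variation $\epsilon$ of $\pi^y$ using
\[
O\Big((1+\Lambda)\log^2\frac{2+\Lambda}{\epsilon}\Big)
\]
expected network calls.
\end{theorem}

We now restrict access to the exact source-to-data map $S$ of the flow. A \emph{source-space algorithm with precision $\eta$} knows the reward and adaptively chooses points $z$ with $\|z\|\le3\sqrt d$. For each of them it receives $z'=z+\eta\xi$, with fresh $\xi\sim\gamma$, together with $S(z')$ and any derivatives of $S$ at $z'$. Its computation is otherwise unrestricted. Best-of-$N$ selection, noise optimization and tempered pCN or Hamiltonian chains are of this form when run at precision $\eta$ inside this ball.

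\begin{theorem}[Source-space lower bound]\label{thm:lower}
There are universal constants $c,\Lambda_0>0$ with the following property. Let $\Lambda\ge\Lambda_0$, $d\ge8$, $e^{-\Lambda/200}\le\eta\le1$ and $\ell_y(x)=e^{\Lambda x_1}$. Suppose that, for every prior on three points in the ball of radius $2$, the output of a source-space algorithm with precision $\eta$ can be coupled to lie within distance $1$ of a posterior sample with probability at least $9/10$. Then, for some such prior, the algorithm makes at least $e^{c\Lambda}$ queries in expectation.
\end{theorem}

The proofs are in Appendices~\ref{app:linear} and~\ref{app:lower}.

\begin{remark}
The restrictions on queries do not account for the separation. Suppose that a pass receives both heads at a revealed, perturbed point. The perturbation can be counted as part of the preceding Gaussian increment, unless that increment has variance below $\eta^2$. For $\eta=e^{-\Lambda/200}$ this exception is exponentially unlikely. Moreover, by Lemma~\ref{lem:flux} the inputs $w/(1+\sigma)$ lie in the ball of radius $3\sqrt d$ with high probability once $d$ is large compared with $\Lambda^2k$.
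\end{remark}

\section{Conclusion}

A deterministic two-time flow map and its velocity are enough for exact posterior MCMC. The number of calls is governed by the regularity of the likelihood and by the connectivity of the posterior at the likelihood's resolution. Access to intermediate noise levels can save an exponential factor over access to the source-to-data map alone.

The results have three limitations. For nonlinear rewards the rate depends on Assumption~\ref{ass:gap}, and we do not know whether the linear dependence on $\kappa$ is optimal. Theorem~\ref{thm:linear}, like the algorithm of \cite{mrr}, assumes exact networks at points shifted by $\sigma^2a$, where a trained model may be inaccurate. Finally, we have not tested the samplers numerically.

\begin{thebibliography}{99}\small
\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
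\bibitem{beskos} A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, 2006.
\bibitem{zigzag} J. Bierkens, P. Fearnhead, G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 2019.
\bibitem{boffi} N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants. arXiv:2406.07507.
\bibitem{fors} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{cep} S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383.
\bibitem{cotter} S. Cotter, G. Roberts, A. Stuart, D. White. MCMC methods for functions. \emph{Statist. Sci.}, 2013.
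\bibitem{freund} Y. Freund, Y.-A. Ma, T. Zhang. When is the convergence time of Langevin algorithms dimension independent? \emph{JMLR}, 2022.
\bibitem{mf} Z. Geng et al. Mean flows for one-step generative modeling. \emph{NeurIPS}, 2025.
\bibitem{imf} Z. Geng et al. Improved mean flows: On the challenges of fastforward generative models. \emph{CVPR}, 2026.
\bibitem{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{hsv} M. Hairer, A. Stuart, S. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.}, 2014.
\bibitem{diamond} P. Holderrieth et al. Diamond maps: Efficient reward alignment via stochastic flow maps. arXiv:2602.05993.
\bibitem{fmrg} J. Huang, J. Lin, S. Shah, K. Nair, N. Boffi. How to guide your flow: Few-step alignment via flow map reward guidance. arXiv:2604.27147.
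\bibitem{lst} Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{luu} H. P. H. Luu, M. Hartmann, Z. Wang. Posterior sampling by source-space MCMC via prior-based few-step transport maps. arXiv:2610.01034.
\bibitem{mrr} A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.
\bibitem{meta} P. Potaptchik et al. Meta flow maps enable scalable reward alignment. arXiv:2601.14430.
\bibitem{sakai} Y. Sakai, K. Hukushima. Irreversible simulated tempering. \emph{J. Phys. Soc. Japan}, 2016.
\bibitem{fkc} M. Skreta et al. Feynman--Kac correctors in diffusion. \emph{ICML}, 2025.
\bibitem{latino} A. Spagnoletti, J. Prost, A. Almansa, N. Papadakis, M. Pereyra. LATINO-PRO: Latent consistency inverse solver with prompt optimization. arXiv:2503.12615.
\bibitem{sutton} M. Sutton, R. Salomone, A. Chevallier, P. Fearnhead. Continuously tempered PDMP samplers. \emph{NeurIPS}, 2022.
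\bibitem{takao} S. Takao et al. Noise, denoise, correct: MCMC posterior sampling with diffusion priors in three steps. arXiv:2610.09407.
\bibitem{spt} S.-H. Wang et al. Test-time guidance for flow-based generative models via parallel tempering on source distributions. \emph{ICML}, 2026.
\bibitem{sgfm} Z. Wang, A. Harting, M. Barreau, M. Zavlanos, K. Johansson. Source-guided flow matching. \emph{ICLR}, 2026.
\bibitem{xuchi} X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. \emph{NeurIPS}, 2024.
\bibitem{restart} Y. Xu et al. Restart sampling for improving generative processes. \emph{NeurIPS}, 2023.
\bibitem{xgp} Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. \emph{NeurIPS}, 2025.
\bibitem{xunprice} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
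\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:flux}

We treat excursions and unclipped passes together. In both cases put
\[
Q_\sigma=e^{-\Psi(\cdot,\sigma)}p_\sigma/Z_y,\qquad g=\partial_\sigma\Psi+\nabla\Psi\cdot v,\qquad
\lu=c(b+g)_+,\qquad \ld=\max\{b,-g\},
\]
with the following choices.
\begin{itemize}
\item \emph{Excursion.} Here $c=1$, $\Psi=\Phi$, and ascents have generator $\mathcal L=\sigma(\Delta-\nabla\Phi\cdot\nabla)$. The process starts upward from level $0$ with law $Q_0$.
\item \emph{Pass.} Here $c=2$, $\Psi=-a\cdot w+\sigma^2\|a\|^2/2$, and $\mathcal L=\sigma\Delta$. The process starts downward from level $h$ with law $Q_h$.
\end{itemize}
In both cases $Q_0=\pi^y$ and $\lu-c\ld=cg$. The process turns at level $h$, and it stops with probability $1/c$ whenever a descent reaches level $0$.

\begin{lemma}\label{lem:flux}
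The process stops almost surely, and its final position has law $\pi^y$. The expected number of ascents that reach level $\sigma$ in a set $B$ is at most $Q_\sigma(B)$. For descents it is at most $cQ_\sigma(B)$.
\end{lemma}

Since $\pi^y$ and $\pi_0$ have the same null sets, the lemma contains Theorem~\ref{thm:exact}. If the initial law is at most $M$ times the stated one, then by linearity the crossing bounds hold with a factor $M$. The final law is then at most $M\pi^y$, so the same bounds hold in all later runs.

\begin{proof}
\step{Differential identities}
From $\partial_\sigma p_\sigma=-\nabla\cdot(vp_\sigma)$ we get $\partial_\sigma Q+\nabla\cdot(vQ)=-gQ$. We claim that also
\begin{equation}\label{eq:fp}
\partial_\sigma Q=\mathcal L^*Q-cgQ=\mathcal L^*Q+(c\ld-\lu)Q .
\end{equation}
For an excursion,
\[
\mathcal L^*Q=\sigma\nabla\cdot(e^{-\Phi}\nabla p_\sigma)/Z_y=\partial_\sigma Q+(\nabla\Phi\cdot v)Q .
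\]
For a pass, completing the square shows that $Q_\sigma$ is the law of $X+\sigma^2a+\sigma Z$ with $X\sim\pi^y$. Hence $\partial_\sigma Q=\sigma\Delta Q-2\sigma a\cdot\nabla Q$, and $\sigma a\cdot\nabla\log Q=g$.

In both cases $e^{-\Psi(x+\sigma z,\sigma)}\le\ell_y(x)e^{C\|z\|}$ and $|g|\le C(1+\|v\|)$ for $\sigma\le h$, with a finite constant $C$. It follows that $Q_\sigma\to Q_0$ weakly as $\sigma\downarrow0$, and that
\begin{equation}\label{eq:finite}
\sup_{0<\sigma\le h}\int(1+\lu+\ld)\,dQ_\sigma<\infty .
\end{equation}
The derivatives of $Q_\sigma$ in \eqref{eq:fp} are integrable, locally uniformly in $\sigma>0$. Since $\int\|v\|dp_\sigma\le\sqrt d$, the rates are integrable down to level $0$ along almost every flow line. The same holds along almost every Brownian path started from $\pi_0$, and hence along ascents by Girsanov's theorem. The phases are therefore well defined.

\step{Integral identities}
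Let $\mathsf U_{s,\sigma}$ be the sub-Markov kernel of an ascent that starts at level $s$ and survives to level $\sigma$. Let $\mathsf D_{s,\sigma}$ be the analogous kernel for a descent. We show that
\begin{align}
Q_\sigma&=Q_0\mathsf U_{0,\sigma}+\int_0^\sigma(c\ld Q_s)\mathsf U_{s,\sigma}\,ds,\label{eq:up}\\
cQ_\sigma&=cQ_h\mathsf D_{h,\sigma}+\int_\sigma^h(\lu Q_s)\mathsf D_{s,\sigma}\,ds.\label{eq:down}
\end{align}
Let $\mathsf P$ be the ascent kernel without switching. Its drift is bounded and Lipschitz. For $f\in C_c^\infty$, the function $\mathsf P_{s,\sigma}f$ is therefore a classical solution of the backward equation, with bounded first and second derivatives. Differentiating $\int\mathsf P_{s,\sigma}f\,dQ_s$ in $s$ and using \eqref{eq:fp} gives
\begin{equation}\label{eq:duhamel}
Q_\sigma=Q_0\mathsf P_{0,\sigma}+\int_0^\sigma\big((c\ld-\lu)Q_r\big)\mathsf P_{r,\sigma}\,dr .
\end{equation}
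The pathwise identity $1=e^{-\int_r^\sigma\lu}+\int_r^\sigma\lu(s)e^{-\int_s^\sigma\lu}ds$ gives
\[
\mathsf P_{r,\sigma}=\mathsf U_{r,\sigma}+\int_r^\sigma\mathsf P_{r,s}\lu\mathsf U_{s,\sigma}\,ds .
\]
Substitute this into \eqref{eq:duhamel} and exchange the integrals, which \eqref{eq:finite} permits. By \eqref{eq:duhamel} at level $s$, the terms containing $\mathsf P$ sum to $\int_0^\sigma(\lu Q_s)\mathsf U_{s,\sigma}ds$. This cancels the negative term and proves \eqref{eq:up}.

Along a flow line $w_\sigma$, the function $q(\sigma)=e^{-\Psi(w_\sigma,\sigma)}$ satisfies $cq'=(c\ld-\lu)q$. Thus
\[
cq(\sigma)=cq(h)e^{-\int_\sigma^h\ld}+\int_\sigma^h\lu(s)q(s)e^{-\int_\sigma^s\ld}\,ds .
\]
Multiply by $f(w_\sigma)/Z_y$ and average over $w_h\sim p_h$. Since $w_s\sim p_s$, this is \eqref{eq:down}.

\step{Induction on the number of phases}
Let $A^n_\sigma$ and $B^n_\sigma$ be the expected counting measures of the positions at level $\sigma$ of the ascents and descents among the first $n$ phases. By the Markov property,
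\[
A^{n+1}_\sigma=I_0^n\mathsf U_{0,\sigma}+\int_0^\sigma(\ld B^n_s)\mathsf U_{s,\sigma}ds,\qquad
B^{n+1}_\sigma=I_h^n\mathsf D_{h,\sigma}+\int_\sigma^h(\lu A^n_s)\mathsf D_{s,\sigma}ds .
\]
Here $I_h^n=A_h^n+(c-1)Q_h$, while $I_0^n=Q_0$ for an excursion and $I^n_0=B^n_0/2$ for a pass. Starting from $A^0=B^0=0$, equations \eqref{eq:up} and \eqref{eq:down} give $A^n_\sigma\le Q_\sigma$ and $B^n_\sigma\le cQ_\sigma$ for all $n$.

By \eqref{eq:finite}, the expected number of phases is then finite, so the process stops. Its final law is $B^\infty_0/c\le Q_0$. Both sides are probability measures, so they are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

\step{Clipping is rare}
Since $\Delta\ell_y\le2L^2\ell_y$, It\^o's formula gives $\E\ell_y(x+\sigma Z)\le e^{L^2\sigma^2}\ell_y(x)$. Hence
\begin{equation}\label{eq:mass}
Q_\sigma(\R^d)\le e^{1/4},\qquad \sigma\le h .
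\end{equation}
Let $\tau=\pm b/L^2$ and $T(w)=w-\tau\sigma\nabla\Phi(w)$. We have $|\tau|\sigma L^2\le1/2$, so $T$ is a diffeomorphism. The inequality $\log(1+r)\ge r-r^2$ for $|r|\le1/2$ gives
\[
\log\det\nabla T\ge-|\tau|\sigma|\Delta\Phi|-\tau^2\sigma^2\|\nabla^2\Phi\|_F^2\ge-3/4 .
\]
Also $\Phi(Tw)\le\Phi(w)+1/2$, and \eqref{eq:jensen} gives $p_\sigma(Tw)\ge p_\sigma(w)e^{\tau g-k/2}$. Changing variables in \eqref{eq:mass}, we obtain
\[
\int e^{\tau g}\,dQ_\sigma\le e^{3/2+k/2}.
\]
Now use $r_+\le e^{|\tau|r-1}/|\tau|$, $|\tau|b=k$ and $h/|\tau|=1/(2k)$. Summing over both signs of $\tau$ gives
\begin{equation}\label{eq:clip}
\int_0^h\!\!\int(|g|-b)_+\,dQ_\sigma\,d\sigma\le2e^{-k/2}.
\end{equation}

Write $\lu=(b+[g]_b)+(g-b)_+$ and $\ld=b+(-g-b)_+$. Realize the first terms by the inspections and exponential variables of the implemented step, and the second terms by separate \emph{excess clocks}. By Lemma~\ref{lem:flux} and \eqref{eq:clip}, an excess clock rings during an excursion from $\pi^y$ with probability at most $2e^{-k/2}$. With exact networks, the two chains agree until one rings. Therefore
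\begin{equation}\label{eq:couple}
\TV(\rho\widehat K^n,\rho K^n)\le2Mne^{-k/2}.
\end{equation}

\step{Comparison with the proximal sampler}
Let $f:\R^d\to[0,1]$, $X\sim\pi^y$ and $X'\sim K(X,\cdot)$. By invariance,
\[
\Var_{\pi^y}f-\Var_{\pi^y}Kf=\E\big(f(X')-Kf(X)\big)^2 .
\]
Let $W_h$ be the endpoint of the first ascent, continued to level $h$ without switching. Let $G$ be the event that this ascent actually reaches $h$. On $G$, the conditional mean of $f(X')$ given the first ascent is $F(W_h)$, for a function $F$ with values in $[0,1]$.

With probability $e^{-1}$, independently of the path, no inspection is scheduled in this ascent. In that case $G$ holds unless an excess clock rings. Jensen's inequality gives
\[
\E\big(f(X')-Kf(X)\big)^2\ge\E\big[\mathbf 1_G(F(W_h)-Kf(X))^2\big]\ge e^{-1}\E\big(F(W_h)-Kf(X)\big)^2-2e^{-k/2}.
\]
In the time variable $\sigma^2$, the ascent is Brownian motion with drift $-\nabla\Phi/2$. Its density with respect to Brownian motion is $\exp(Y-\langle Y\rangle/2)$, where $Y$ is the terminal value of a continuous martingale with $\langle Y\rangle\le L^2h^2/4=1/(16k)$. Under the Brownian law, $\mathbb P(Y<-1/4)\le e^{-k/2}$. Outside this event the density is at least $3/4$. Hence
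\[
\E\big(F(W_h)-Kf(X)\big)^2\ge\tfrac34\big(\mmse_h(Kf)-e^{-k/2}\big).
\]
Combining these bounds with Assumption~\ref{ass:gap},
\[
(1+\gap/4)\Var_{\pi^y}Kf\le\Var_{\pi^y}f+4e^{-k/2}.
\]

\step{Iteration}
Each $K^nf$ takes values in $[0,1]$, so $\Var_{\pi^y}K^nf\le e^{-n\,\gap/5}+4ne^{-k/2}$. By Cauchy--Schwarz, $|\rho K^nf-\pi^yf|^2\le M\Var_{\pi^y}K^nf$. Thus
\begin{equation}\label{eq:ideal}
\TV(\rho K^n,\pi^y)\le\sqrt Me^{-n\,\gap/10}+2\sqrt{Mn}\,e^{-k/4}.
\end{equation}
If $Mne^{-k/2}\le1$, adding \eqref{eq:couple} proves \eqref{eq:mix}. Otherwise \eqref{eq:mix} is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:learned}}\label{app:learned}

\step{Noise absorbs a displacement}
Consider two ascents from level $s$ to level $s'\le h$, started at $x$ and $x+\delta$. They last for Brownian time $T=s'^2-s^2$, where $(s'-s)^2\le T\le1/(4L^2)$. Add $(1-t/T)\delta$ to the first path at Brownian time $t$. The new path starts at $x+\delta$ and has the same endpoint as before. Its drift differs from $-\nabla\Phi/2$ by at most $\|\delta\|(1/T+L^2/2)\le9\|\delta\|/(8T)$. By Girsanov's theorem and Pinsker's inequality, the two endpoint laws are within total variation
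\begin{equation}\label{eq:smooth}
\|\delta\|/(s'-s).
\end{equation}

\step{The coupling}
Run $K$ and $\widehat K$ from the same point. Give them the same inspection levels, the same uniform variables for the inspection decisions, and the same variables $E'$. After each descent, couple the positions maximally at the next inspection level, or at level $h$ if that comes first. We say that the coupling fails if an excess clock rings, if an inspection gives different decisions, or if a maximal coupling fails. Before failure, every network call is made at a point shared by both processes.

We bound the expected number of failures along one excursion of $K$ started from $\pi^y$. Excess clocks contribute at most $2e^{-k/2}$. By Lemma~\ref{lem:flux}, inspections contribute at most
\[
L\int_0^h\!\!\int\|v_\theta-v\|\,dQ_\sigma\,d\sigma\le2Lh\,\varepsilon_y\le\omega(\varepsilon_y).
\]

Consider a descent from $(w,\sigma)$ to level $s$, and put $r=\|(u_\theta-u)(w,s,\sigma)\|$. The displacement has norm $(\sigma-s)r$. The next level satisfies $s'-s=\min\{hE_1,h-s\}$, with an independent $E_1\sim\operatorname{Exp}(1)$. By \eqref{eq:smooth}, the maximal coupling fails with probability at most
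\[
\E\min\big\{1,\,r\max\{1,1/E_1\}\big\}\le3\omega(r).
\]
Indeed, for $r\le1$ the left side is at most $2r+r\log(1/r)$.

By Lemma~\ref{lem:flux}, the starting points of descents that begin at an inspection or at level $h$ have intensity at most
\[
h^{-1}Q_\sigma(dw)\,d\sigma+Q_h(dw)\,\delta_h(d\sigma).
\]
This is twice the weighted measure that defines $\varepsilon_y$. That measure has mass at most $e^{1/4}$ by \eqref{eq:mass}. By Jensen's inequality, descents therefore contribute at most
\[
6\varepsilon_y\log(e+e^{1/4}/\varepsilon_y)\le\tfrac{15}2\,\omega(\varepsilon_y).
\]

The last descent of the run is not followed by an ascent. Its cost in $\mathsf W_h$ is at most $\min\{1,r\}\le3\omega(r)$, so the same count covers it. Summing over $n$ excursions from $\rho\le M\pi^y$ gives
\[
\mathsf W_h(\rho\widehat K^n,\rho K^n)\le Mn\big(2e^{-k/2}+9\omega(\varepsilon_y)\big).
\]
Since $\mathsf W_h\le\TV$, we conclude from \eqref{eq:ideal} as before. \qed

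\subsection{Proof of Corollary~\ref{cor:inverse}}\label{app:inverse}

\step{The annealing path}
Let $U=C(m+\kappa)k^2$ for a large universal $C$, and let $J=\lceil U\rceil$. Draw an independent $\zeta\sim\N(0,I_m)$. Let $\alpha_0,\dots,\alpha_J$ be equally spaced angles from $0$ to a right angle, and put
\[
y_j=y\sin\alpha_j+\zeta\cos\alpha_j,\qquad
\Phi_j(x)=\tfrac12\|Ax\sin\alpha_j-y_j\|^2,\qquad
\pi_j=e^{-\Phi_j}\pi_0/Z_j .
\]
This path runs from the prior to $\pi_J=\pi^y$. The measure $\pi_j$ is the law of $X$ given $y_j$, so $\E\pi_j=\pi_0$. Moreover, $\E[e^{-\Phi_j(w)}/Z_j]=1$ for every $w$.

Let $\mathcal B=\{x:\|Ax-y\|^2+\|\zeta\|^2\le U\}$. The prior has Poincar\'e constant at most $C_P$. Hence $\|A(X-\E X)\|$ has mean at most $\sqrt\kappa$ and exponential tails at scale $O(\sqrt\kappa)$ \cite[Section 4.4]{bgl}. Together with the Gaussian tails of $\xi$ and $\zeta$, this gives $\E\pi_j(\mathcal B^c)\le e^{-2k}$. Except with probability $(J+1)e^{-k}$, we therefore have $\pi_j(\mathcal B^c)\le e^{-k}$ for all $j$. We work on this event.

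On $\mathcal B$ we have $\Phi_j\le U/2$, so $Z_j\ge e^{-U/2}/2$. The derivative of the potential in the angle is also at most $U/2$ in absolute value there. Hence $|\Phi_j-\Phi_{j-1}|\le1$ on $\mathcal B$.

\step{Truncation}
Choose a smooth $\chi$ with $\chi(r)=r$ for $r\le U$, constant for $r\ge2U$, and with $0\le\chi'\le1$ and $|\chi''|\le2/U$. The potential $\widetilde\Phi_j=\chi\circ\Phi_j$ satisfies Assumption~\ref{ass:phi} with $L^2=9U\|A\|_F^2$. Also
\begin{equation}\label{eq:trunc}
e^{-\Phi_j}\le e^{-\widetilde\Phi_j}\le e^{-\Phi_j}+e^{-U}.
\end{equation}
Its posterior $\widetilde\pi_j$ is therefore within total variation $2e^{-U/2}$ of $\pi_j$.

For $f$ with values in $[0,1]$, both $\Var f$ and $\mmse_h(f)$ are infima of expectations of functions with values in $[0,1]$. Each changes by at most $2e^{-U/2}$ when $\pi_j$ is replaced by $\widetilde\pi_j$. By \eqref{eq:prox}, $\widetilde\pi_j$ satisfies Assumption~\ref{ass:gap} with $1/\gap=1+36\kappa Uk$. Finally,
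\[
\rho_j:=\pi_{j-1}(\cdot\mid\mathcal B)\le e^2\,\pi_j(\cdot\mid\mathcal B)\le2e^2\,\widetilde\pi_j .
\]

\step{Summing the errors}
For $j=1,\dots,J$, run $n=\lceil3k/\gap\rceil$ implemented steps with potential $\widetilde\Phi_j$. Compare this with the process that uses the exact kernels and is reset to the law $\rho_j$, by maximal coupling, at the start of stage $j$. By \eqref{eq:ideal}, the probability that some reset moves the state is $O(J\sqrt n\,e^{-k/4})$. The final law of the comparison process is within the same total variation distance of $\pi^y$.

Apply the coupling of Appendix~\ref{app:learned} across all stages, with $M=2e^2$, and count a reset that moves the state as a failure. By \eqref{eq:trunc} and $Z_j\ge e^{-U/2}/2$, the weighted network error of each stage has expectation at most $3\varepsilon_0$ on our event. Since $\omega$ is concave, the total expected error is
\[
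O\big(Jn\,e^{-k/4}+Jn\,\omega(\varepsilon_0)\big).
\]
Here $Jn=O((1+\kappa)(m+\kappa)^2k^6)$. Take $k$ to be a large multiple of $\log((2+m+\kappa)/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Take an integer $k\ge5$ and run $k$ passes, starting from $x=0$.

\step{Unclipped passes}
If $x\sim\pi^y$, the starting point of a pass has law $Q_h$. By Lemma~\ref{lem:flux}, an unclipped pass therefore preserves $\pi^y$. From any $x$, the starting law is absolutely continuous with respect to $Q_h$, so the pass stops and its output lies in the ball.

For two points of the ball, the starting laws are within total variation $0.8R/h\le1/e$. After $k$ unclipped passes the error is thus at most $e^{-k}$.

\step{Domination}
Write the first starting point as $h^2a+hz$, and let $\rho$ be its law. With $X\sim\pi^y$, Jensen's inequality gives
\[
\frac{dQ_h}{d\rho}=\E\exp\Big(\frac{X\cdot z}h-\frac{\|X\|^2}{2h^2}\Big)\ge\exp\Big(\frac{(\E X)\cdot z}h-\frac1{2k}\Big).
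\]
This is at least $e^{-3}$ outside an event of $\rho$-probability $e^{-2k}$. After removing that event, the bounds of Lemma~\ref{lem:flux} hold in every pass with a factor $e^3$.

\step{Clipping and cost}
For $W=X+\sigma^2a+\sigma Z\sim Q_\sigma$ we have $g(W,\sigma)=-\E[a\cdot Z\mid W]$. By Jensen's inequality, $\int(|g|-b)_+dQ_\sigma\le\|a\|e^{-k/2}$. In a stationary pass, an excess clock thus rings with probability at most $2h\|a\|e^{-k/2}$. Until then, the pass makes on average at most $4bh$ inspections and $2+4bh$ descents, where $bh=\Lambda k$.

Consequently there is an event $G$ on which the clipped and unclipped runs agree, with
\[
\mathbb P(G^c)\le e^{-2k}+2e^3\Lambda k^{3/2}e^{-k/2},\qquad
\E[\text{calls}\cdot\mathbf 1_G]\le N_0:=e^3k(2+8\Lambda k).
\]
Choose $k=O(\log((2+\Lambda)/\epsilon))$ so that $e^{-k}$ and $\mathbb P(G^c)$ are at most $\epsilon/3$. Abort the run if it would exceed $3N_0/\epsilon$ calls. By Markov's inequality, this adds at most $\epsilon/3$ to the error. The expected number of calls is then at most $2N_0$. \qed

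\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\step{The prior and its flow}
Let $e_1$ be the first coordinate vector, and let $\nu$ be a uniformly random unit vector orthogonal to it. Take
\[
\pi_0\propto e^{\Lambda}\delta_{-e_1}+\delta_{2\nu}+e^{-\Lambda}\delta_{e_1}.
\]
The posterior is uniform on the three atoms. We show that queries to $S$ are unlikely to reveal $2\nu$.

Put $r=1/\sigma$ and $z=w/\sigma$. The flow becomes $z'(r)=\E[X\mid rX+Z=z(r)]$, and $S(z(0))=\lim_{r\to\infty}z(r)/r$. Only the coordinates $\alpha=z\cdot e_1$ and $\beta=z\cdot\nu$ move. With $H=r\alpha-\Lambda$ and $V=2r\beta-\frac32r^2$, they satisfy
\[
\alpha'=(1-q)\tanh H,\qquad \beta'=2q,\qquad q=\frac{e^V}{e^V+2\cosh H}\le e^{V-|H|}.
\]
Let $r_1=\sqrt{\Lambda/40}$, and define $\alpha_*$ by $\mathbb P(\N(0,1)>\alpha_*)=1/(1+e^{2\Lambda})$. Then $\alpha_*\le3\sqrt\Lambda$. We claim that, for large $\Lambda$,
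\begin{equation}\label{eq:hidden}
|z\cdot\nu|<r_1/4\ \text{ and }\ |z_1-\alpha_*|>e^{-\Lambda/100}
\quad\Longrightarrow\quad S(z)=\operatorname{sign}(z_1-\alpha_*)\,e_1 .
\end{equation}

\step{The hidden atom is not selected}
Let $(\alpha_0,\beta_0)$ be the initial values, with $|\beta_0|<r_1/4$. The inequality $\int_0^rq\le r/8$ holds for small $r$, since $q(0)<1/8$. As long as it holds, $\beta\le\beta_0+r/4$ and so $V\le rr_1/2-r^2$. In particular $V\le r_1^2/16$, and $q\le e^{-r^2/2}$ for $r\ge r_1$.

Let $I=\{r:|r\alpha_0-\Lambda|\le\Lambda/20\}$. Since $|\alpha-\alpha_0|\le r$, every $r\le r_1$ outside $I$ has $|H|\ge r_1^2$. For such $r$ we get $q\le e^{-r_1^2/2}$. Also $|I\cap[0,r]|\le2r/21$ for every $r$. Thus
\[
\int_0^rq\le r\big(2/21+e^{-\Lambda/80}\big)<r/8 .
\]
By continuity, these bounds hold for all $r$. In particular $q\to0$ and $\beta/r\to0$.

\step{The visible boundary barely moves}
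Suppose that $\alpha_0>4\sqrt\Lambda$. Then $H>0$ at $r=\sqrt\Lambda$. From there on $\alpha$ increases and $H\to\infty$, so $\alpha/r\to1$, as claimed.

Suppose that $\alpha_0\le4\sqrt\Lambda$. Then $I$ does not meet $[0,r_1]$, so $\int_0^\infty q\le e^{-\Lambda/100}$ for large $\Lambda$. The equation $\bar\alpha'=\tanh(r\bar\alpha-\Lambda)$ is the one-dimensional flow of the prior with $2\nu$ removed. It preserves quantiles. Hence $\bar\alpha/r\to\operatorname{sign}(\bar\alpha_0-\alpha_*)$ whenever $\bar\alpha_0\ne\alpha_*$.

If $\alpha_0>\alpha_*+e^{-\Lambda/100}$, choose $\bar\alpha_0\in(\alpha_*,\alpha_0-e^{-\Lambda/100})$. While $\alpha\ge\bar\alpha$ we have $(\alpha-\bar\alpha)'\ge-q$. It follows that $\alpha>\bar\alpha$ for all $r$, and $\alpha/r\to1$. The same comparison from above handles $\alpha_0<\alpha_*-e^{-\Lambda/100}$. This proves \eqref{eq:hidden}.

\step{Counting queries}
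Suppose that the algorithm makes at most $N$ queries in expectation for every $\nu$. Stop it after $100N$ queries. It still outputs a point within distance $1$ of $2\nu$ with probability at least $1/3-1/10-1/100>0.22$.

Now run it against the oracle $z'\mapsto\operatorname{sign}(z'_1-\alpha_*)e_1$, with zero derivatives. This run is independent of $\nu$. For each of its queries, $z'\cdot\nu$ is sub-Gaussian with variance proxy $9d/(d-1)+\eta^2\le12$. The hypothesis of \eqref{eq:hidden} therefore fails at $z'$ with probability at most
\[
p=2e^{-r_1^2/384}+e^{-\Lambda/100}/\eta\le3e^{-\Lambda/15360}.
\]
The conditions in \eqref{eq:hidden} are open, so the derivatives of $S$ vanish where they hold. The true run and this run thus agree except with probability $100Np$.

A point independent of $\nu$ lies within distance $1$ of $2\nu$ only if its direction has inner product at least $\sqrt3/2$ with $\nu$. This has probability at most $e^{-3(d-1)/8}<0.08$. Hence $100Np\ge0.14$, which proves the theorem. \qed

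\subsection{Simulating an ascent}\label{app:simulate}

We use retrospective rejection \cite{beskos}. Over Brownian time $T\le h^2$, Girsanov's theorem and It\^o's formula show that the ascent from $x$ has density proportional to
\[
\exp\Big\{\tfrac12\big(\Phi(x)-\Phi(B_T)\big)-\int_0^T\psi(B_t)\,dt\Big\},\qquad
\psi=\tfrac14(L^2-\Delta\Phi)+\tfrac18\|\nabla\Phi\|^2\in[0,L^2],
\]
with respect to Brownian motion from $x$. Sample $B$ at time $T$ and at the points of a Poisson process of rate $L^2$ on $[0,T]$. Accept the endpoint with probability
\[
\min\{1,e^{(\Phi(x)-\Phi(B_T))/2-1}\}\prod_i\big(1-\psi(B_{t_i})/L^2\big),
\]
where the $t_i$ are the Poisson points. Otherwise try again.

Under the true ascent, $(\Phi(x)-\Phi(B_T))/2$ is at most $1/8$ plus a continuous martingale with quadratic variation at most $1/(16k)$. It exceeds $1$ with probability at most $e^{-6k}$. The accepted law is therefore within total variation $e^{-6k}$ of the true one. The acceptance probability is at least $e^{-17/16}(1-e^{-6k})$, and a trial uses at most $1/4$ Poisson points on average. The expected number of evaluations is thus $O(1)$. Over $n$ steps, this simulation adds $O(ne^{-6k})$ to the error bounds above.

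\end{document}
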